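\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,bm}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\fr}{Fr\'echet\xspace}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Thr}{\mathrm{Th}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Tb}{T_{\mathrm{bip}}}
\newcommand{\Gk}{G^{(k)}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\DeclareMathOperator{\maj}{maj}

\newenvironment{pf}[1]
  {\par\medskip\noindent\textbf{Proof of #1.}\ }
  {\hfill$\square$\par\medskip}

\begin{document}
\title{On the Hereditary Properties Inherited by the \fr Mean and Median Graphs
  under the Edit and Hamming Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Properties Inherited by the \fr Mean and Median Graphs}
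\institute{}
\maketitle

\begin{abstract}
Ferguson and Meyer asked whether the \fr mean and median of a sample of graphs
keep the structure of the sample, and studied the number of edges. We answer
their question for every graph property that is closed under vertex deletion,
for the edit and Hamming distances, with a tolerance of $o(n^2)$ edges on $n$
vertices. For unlabeled graphs and the edit distance, exactly seven properties
are inherited by the median of every sample, and exactly six by the mean. Apart
from the class of all graphs, the largest is the class of threshold graphs. For
labeled graphs and the Hamming distance, the counts are four and three. When
the median does not inherit a property, there are three graphs with that
property whose medians all need $\Omega(n^2)$ edits to regain it. Without the
tolerance, inheritance also fails for every such property that contains the
forests but not all graphs. Finally, the density of a motif in the Hamming
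median is always bounded by a constant times its sample average if and only if
the motif is weakly norming.
\end{abstract}

\section{Introduction}
Let $\cG_n$ be the set of simple graphs on $[n]=\{1,\ldots,n\}$, and let $d$ be
a metric or a pseudometric on $\cG_n$. A sample $G^{(1)},\ldots,G^{(N)}$ of
elements of $\cG_n$, with repetitions allowed, is commonly summarized by one of
the following graphs.
\begin{definition}
  For $q=1,2$, the sample \fr function is
  \begin{equation}
    \hF_q(G)=\frac1N\sum_{k=1}^N d^q(G,\Gk),\qquad G\in\cG_n .
  \end{equation}
  Its minimizers over $\cG_n$ are the sample \fr median graphs when $q=1$, and
  the sample \fr mean graphs when $q=2$.
\end{definition}
Such a graph is used in place of the sample, so one would like it to be a graph
of the same kind. Ferguson and Meyer \cite{ferguson21} asked whether this is
so. They bounded the number of edges of the mean and median, and showed in
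particular that the Hamming median has at most twice the average number of
edges. Meyer \cite{meyer24} later studied the same question for the communities
of a stochastic block model.

For labeled graphs the Hamming median is a majority vote on each edge, and
majority votes have long been known to destroy structure \cite{mcgarvey53}.
Endriss and Grandi \cite{endriss17} prove general impossibility theorems for
rules that decide each edge separately. The mean and median of
\emph{unlabeled} graphs \cite{jain16,jiang01,kolaczyk20} are not rules of this
kind, because they also choose the correspondence between the vertices. For
instance, cut $[n]$ into three equal parts, and let $\Gk$ be the clique on the
complement of the $k$-th part. The majority graph consists of three disjoint
cliques. The three graphs are isomorphic, however, so the counterexample
disappears once they are aligned. We know of no earlier classification of the
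properties that survive an optimal alignment.

\subsection{Our main contributions}
We give this classification for all properties that are closed under vertex
deletion, up to $o(n^2)$ edges (Theorem~\ref{thm-main}). For labeled graphs,
the only information that always reaches the mean or median is that the graphs
are almost empty or almost complete. At this scale, the upper bound on the
number of edges considered in \cite{ferguson21} is therefore the only inherited
constraint, up to complementation. Alignment adds exactly three properties: the
threshold graphs, which have nested neighborhoods, and two of their subclasses.
Colorability, the absence of triangles, and a partition into cliques are all
lost, however ties are broken.

Three further results do not involve the tolerance $o(n^2)$.
Theorem~\ref{thm-threshold} gives the median of threshold graphs in closed
form. Theorem~\ref{thm-forest} shows that exact inheritance fails for the
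properties that contain all forests, such as planarity, unless they contain all
graphs. Theorem~\ref{thm-motif} determines the motifs to which the bound of
\cite{ferguson21} for the Hamming median extends.

All these statements concern arbitrary samples, rather than samples from a
given random model. We do not classify the properties inherited under the
spectral pseudometric, which is also studied in \cite{ferguson21}.

\section{Preliminary and Notations}
We write $e(G)$ for the number of edges of $G$, $(a_{ij})$ for its adjacency
matrix, and $\deg(G)$ for its degree sequence in nonincreasing order. The unit
mass at $x$ is $\delta_x$, and $I_m$ is the identity matrix of order $m$.

\subsection{Distances between graphs}
\begin{definition}
  The Hamming distance and the edit distance between $G,G'\in\cG_n$ are
  \begin{equation}
    d_H(G,G')=\sum_{i<j}|a_{ij}-a'_{ij}|,\qquad
    d_E(G,G')=\min_{\sigma} d_H(G,\sigma G'),
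  \end{equation}
  where $\sigma$ ranges over the relabelings of the vertices.
\end{definition}
Thus $d_E$ counts insertions and deletions of edges, and is a metric on
isomorphism classes. Complementation preserves both distances.

\subsection{Hereditary properties}
\begin{definition}
  A hereditary property is a class $\cP$ of graphs that is closed under
  isomorphism and vertex deletion. We write $\cP_n=\cP\cap\cG_n$, and always
  assume that $\cP_n\neq\emptyset$ for every $n$.
\end{definition}
We use ``hereditary'' only in this graph-theoretic sense, and ``inherited'' for
the passage from a sample to its mean or median. Seven hereditary properties
will appear,
\begin{equation}
  \cE,\qquad \cK,\qquad \cE\cup\cK,\qquad \cC,\qquad \overline{\cC},\qquad
  \Thr,\qquad \cG . \label{seven}
\end{equation}
Here $\cE$ consists of the edgeless graphs, $\cK$ of the complete graphs, and
$\cG$ of all graphs. A graph of $\cC$ is a clique together with isolated
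vertices, and $\overline{\cC}$ consists of the complements of these graphs.
Finally, $\Thr$ is the class of threshold graphs.
\begin{definition}
  A graph on $[n]$ is sorted if $a_{ix}\ge a_{jx}$ whenever $i<j$ and
  $x\notin\{i,j\}$. A threshold graph is a graph isomorphic to a sorted graph.
\end{definition}
We use the following classical facts \cite{chvatal77,mahadev95}. A graph is a
threshold graph if and only if it has no induced $P_4$, $C_4$ or $2K_2$.
Equivalently, its vertices split into a clique and an independent set, and the
neighborhoods between the two parts are nested. Any graph with the same degree
sequence as a threshold graph is isomorphic to it.

Each class in (\ref{seven}) is defined by finitely many forbidden induced
subgraphs. These are $P_3$ and its complement for $\cE\cup\cK$, and $P_3$ and
$2K_2$ for $\cC$.

\section{Main Results}
We measure the failure of inheritance by the cost of restricting the \fr
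function to $\cP$.
\begin{definition}
  The excess of a hereditary property $\cP$ is
  \begin{equation}
    \Delta_q(n)=\sup\Big\{\min_{G\in\cP_n}\hF_q(G)-\min_{G\in\cG_n}\hF_q(G)\Big\},
    \label{excess}
  \end{equation}
  where the supremum is over all finite samples from $\cP_n$. The property is
  inherited by the median if $\Delta_1(n)=o(n^2)$, and by the mean if
  $\Delta_2(n)=o(n^4)$.
\end{definition}
This is a weak requirement. It holds as soon as every sample from $\cP_n$ has
\emph{one} minimizer within $o(n^2)$ edits of $\cP_n$, uniformly in the sample.
\begin{definition}
  We say that $\cP$ is essentially $\cQ$ if $\cQ\subseteq\cP$ and
  $\max_{G\in\cP_n}d_H(G,\cQ_n)=o(n^2)$.
\end{definition}
For example, $\cP$ is essentially $\cE$ when its graphs have $o(n^2)$ edges,
and it is essentially $\cG$ only when $\cP=\cG$.

\begin{theorem}
  \label{thm-main}
  Let $\cP$ be a hereditary property.
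  \begin{enumerate}
  \item If $d=d_E$, then $\cP$ is inherited by the median if and only if it is
    essentially one of the seven classes in (\ref{seven}).
  \item If $d=d_H$, then $\cP$ is inherited by the median if and only if it is
    essentially $\cE$, $\cK$, $\cE\cup\cK$ or $\cG$.
  \item For each distance, the list for the mean is the list for the median
    with $\cE\cup\cK$ removed.
  \item For each distance, if $\cP$ is not inherited by the median, then there
    is $c>0$ such that the following holds for all large $n$. Some three graphs
    of $\cP_n$ have all their medians at distance at least $cn^2$ from $\cP_n$,
    and some sample made of copies of these three graphs has all its means at
    distance at least $cn^2$ from $\cP_n$.
  \end{enumerate}
\end{theorem}
The proof occupies Subsections~\ref{sec-three} to~\ref{sec-list}.

\begin{corollary}
  \label{cor-examples}
  For both distances, the conclusion of part 4 holds for the $r$-colorable
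  graphs and the $K_{r+1}$-free graphs $(r\ge2)$, for the perfect, chordal,
  interval, split and claw-free graphs, for the cographs, and for the disjoint
  unions of cliques.
\end{corollary}
\begin{pf}{Corollary~\ref{cor-examples}}
  None of these classes is $\cG$, and each contains graphs with $\Omega(n^4)$
  induced copies of $P_4$, $C_4$ or $2K_2$. One edit destroys $O(n^2)$ copies,
  so these graphs are at distance $\Omega(n^2)$ from $\Thr$, which contains the
  first six classes in (\ref{seven}).
\end{pf}

Threshold graphs are inherited exactly, for every $n$.
\begin{theorem}
  \label{thm-threshold}
  Let $d=d_E$. Every sample of threshold graphs has a median and a mean that
  are threshold graphs. If $N$ is odd, then the median is unique up to
  isomorphism, and its degree sequence is the coordinatewise median of
  $\deg(G^{(1)}),\ldots,\deg(G^{(N)})$.
\end{theorem}

Theorem~\ref{thm-main} does not distinguish between two classes of sparse
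graphs. The next result does so, by asking for exact inheritance.
\begin{theorem}
  \label{thm-forest}
  Let $d=d_E$ or $d=d_H$, and let $\cP\ne\cG$ be a hereditary property that
  contains all forests. For all large $n$, some three graphs of $\cP_n$ have no
  median in $\cP$, and some sample from $\cP_n$ has no mean in $\cP$.
\end{theorem}
\begin{corollary}
  \label{cor-linear}
  Let $d=d_E$ or $d=d_H$, and let $\cP$ be a hereditary property whose graphs
  have $o(n^2)$ edges. If every sample from $\cP$ has a median in $\cP$, or if
  every sample has a mean in $\cP$, then the graphs of $\cP$ have $O(n)$ edges.
\end{corollary}
\begin{pf}{Corollary~\ref{cor-linear}}
  By Theorem~\ref{thm-forest}, $\cP$ omits a forest. For large $s$ no graph of
  $\cP$ has a $K_{s,s}$ subgraph, since otherwise $\cP_{2s}$ would contain a
  graph with at least $s^2$ edges. The graphs that exclude a fixed induced
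  forest and a fixed $K_{s,s}$ subgraph have bounded average degree
  \cite{kierstead94,scott23}.
\end{pf}
\begin{remark}
  The order $n$ is attained for $d_E$ by the graphs of maximum degree at most
  one. Indeed, $d_E(G,G')\ge|e(G)-e(G')|$ for all graphs, with equality within
  this class, so the class contains a mean and a median of each of its samples.
\end{remark}

We finally turn from properties to counts. Let $H$ be a graph with at least one
edge. For a bounded symmetric function $W\ge0$ on the square of a probability
space, let
\begin{equation}
  t(H,W)=\mathbb{E}\prod_{ij\in E(H)}W(x_i,x_j),
\end{equation}
where the points $x_i$ are independent. When $W$ is the adjacency matrix of $G$
and the measure is uniform, this is the homomorphism density $t(H,G)$. The
graph $H$ is \emph{weakly norming} if $W\mapsto t(H,W)^{1/e(H)}$ satisfies the
triangle inequality on these functions. Even cycles and complete bipartite
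graphs are weakly norming \cite{hatami10}; the triangle is not.
\begin{theorem}
  \label{thm-motif}
  If $H$ is weakly norming, then every median $M$, for $d_H$ or $d_E$,
  satisfies
  \begin{equation}
    t(H,M)\le \frac{\kappa}{N}\sum_{k=1}^N t(H,\Gk) \label{motif}
  \end{equation}
  with $\kappa=2^{e(H)}$. Conversely, if there is a constant $\kappa$ such that
  (\ref{motif}) holds for the Hamming median of every sample of odd size, for
  every $n$, then $H$ is weakly norming.
\end{theorem}
\begin{remark}
  The case $H=K_2$ of (\ref{motif}) is the bound of \cite{ferguson21}. The
  converse uses the tensor power argument of Hatami \cite{hatami10}. It is
  related to the theorem of Lee and Sch\"ulke \cite{lee21} that $t(H,\cdot)$ is
  convex exactly when $H$ is weakly norming.
\end{remark}

\section{Proofs of the main results}
The main difficulty is to prove that the list (\ref{seven}) is complete. A
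hereditary property may contain very few graphs, so we cannot add markers to
the sample to force an alignment. We argue instead that an inherited property
must grow. If it contains a block structure that is not threshold, we perturb
the sizes of the blocks. The optimal alignment then solves a linear transport
problem, and the median has new blocks. Repeating this step produces every
graph.

Subsection~\ref{sec-three} reduces the problem to medians of three graphs, and
Subsection~\ref{sec-threshold} treats threshold graphs. We set up the block
structures in Subsection~\ref{sec-templates}, carry out the growth argument in
Subsection~\ref{sec-growth}, and finish the classification in
Subsection~\ref{sec-list}. The last two subsections prove
Theorems~\ref{thm-forest} and~\ref{thm-motif}.

\subsection{The median of three graphs\label{sec-three}}
\begin{lemma}
  \label{lem-majority}
  Let $B$ be the majority graph of $G^{(1)},G^{(2)},G^{(3)}$, whose edges are
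  the pairs that are edges of at least two of them. For every $M\in\cG_n$,
  \begin{align}
    \sum_k d_H(M,\Gk)&\ge\sum_k d_H(B,\Gk)+d_H(M,B), \label{maj1}\\
    \sum_k d_H(B,\Gk)&=\frac12\sum_{k<l}d_H(\Gk,G^{(l)}). \label{maj2}
  \end{align}
\end{lemma}
\begin{pf}{Lemma~\ref{lem-majority}}
  Consider one pair of vertices. If the three graphs agree on it, following the
  majority costs $0$ and opposing it costs $3$. Otherwise these costs are $1$
  and $2$, and exactly two of the three pairs of graphs disagree.
\end{pf}

Let $\Delta(n)$ be the excess (\ref{excess}) for $q=1$ when the supremum is
restricted to samples of size three. We write $\Delta^E$ or $\Delta^H$ to
specify the distance.
\begin{lemma}
  \label{lem-reduction}
  For each distance, $\Delta_1(n)\ge\Delta(n)$ and
  $\Delta_2(n)\ge2\Delta(n)^2$. The second bound is witnessed by a sample made
  of copies of three graphs that attain $\Delta(n)$. Moreover,
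  $\Delta^H(n)\ge\Delta^E(n)$.
\end{lemma}
\begin{pf}{Lemma~\ref{lem-reduction}}
  The first bound is immediate. Take three graphs of $\cP_n$ with excess
  $\eta>0$, let $M$ be a median, and let $d_k=d(M,\Gk)$. The function $\hF_1$
  is $1$-Lipschitz and $\Gk\in\cP$, so $d_k\ge\eta$. Form a new sample with
  $d_1d_2d_3/d_k$ copies of $\Gk$. The frequency of $\Gk$ is $b/d_k$, where
  $b=(\sum_k 1/d_k)^{-1}\ge\eta/3$. For $G\in\cP_n$ and $x_k=d(G,\Gk)$, the new
  sample satisfies
  \begin{equation*}
    \hF_2(G)-\hF_2(M)=\sum_k\frac{b}{d_k}(x_k^2-d_k^2)
    \ge 2b\sum_k(x_k-d_k)\ge 6b\eta\ge2\eta^2 .
  \end{equation*}
  For the last bound, align three graphs optimally with one of their
  $d_E$-medians. The two \fr functions of the aligned sample have the same
  minimum over $\cG_n$, and the one for $d_H$ is everywhere at least the one
  for $d_E$.
\end{pf}

\subsection{The mean and median of threshold graphs\label{sec-threshold}}
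The next lemma uses the classical compression of Kelmans \cite{kelmans81}.
\begin{lemma}
  \label{lem-sorted}
  For all $M,G\in\cG_n$,
  \begin{equation}
    2d_H(M,G)\ge 2d_E(M,G)\ge\|\deg(M)-\deg(G)\|_1, \label{degrees}
  \end{equation}
  with equalities if both graphs are sorted. Also, for every $M\in\cG_n$ there
  is a sorted graph $M^*$ such that $d_H(M^*,G)\le d_E(M,G)$ for all sorted
  $G$.
\end{lemma}
\begin{pf}{Lemma~\ref{lem-sorted}}
  In any labeling, the number of edits at a vertex is at least the difference
  of its two degrees. The sum of these differences is smallest when both
  sequences are nonincreasing, which gives (\ref{degrees}). In a sorted graph
  the degrees are nonincreasing, and the neighborhood of $i$ is an initial
  segment of $[n]\setminus\{i\}$. This gives the equalities. In particular,
  isomorphic sorted graphs are equal.

  For $i<j$, the compression at $(i,j)$ replaces $(a_{ix},a_{jx})$ by
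  $(\max(a_{ix},a_{jx}),\min(a_{ix},a_{jx}))$ for all $x\notin\{i,j\}$. Applied
  to two graphs, it does not increase their Hamming distance. In a threshold
  graph the neighborhoods of $i$ and $j$ outside $\{i,j\}$ are nested, so the
  compression either does nothing or exchanges the two labels.

  Take $M$, together with a copy of each sorted $G$ that is optimally aligned
  with $M$. Compress all these graphs simultaneously for as long as one of them
  changes. The process stops, because the sum of $x+y$ over all edges $xy$ of
  all the graphs decreases. At the end every graph is sorted, so the copy of
  $G$ has become $G$. Let $M^*$ be the image of $M$.
\end{pf}
\begin{pf}{Theorem~\ref{thm-threshold}}
  We may assume that the $\Gk$ are sorted. If $M$ minimizes $\hF_q$, then so
  does $M^*$. Now let $N$ be odd. The majority graph $B$ is sorted, and
  $\deg(B)$ is the coordinatewise median of the $\deg(\Gk)$. This vector is the
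  unique minimizer of $x\mapsto\sum_k\|x-\deg(\Gk)\|_1$. By (\ref{degrees}),
  $B$ is a median, and every median has the degree sequence of $B$. Every
  median is therefore isomorphic to $B$.
\end{pf}

\subsection{The median graphs of three templates\label{sec-templates}}
Fix a hereditary property $\cP$. We describe its block structures by templates,
which are a special case of the colored regularity graphs of \cite{alon08}.
\begin{definition}
  A template is a symmetric $0/1$ matrix $T$, with arbitrary diagonal, indexed
  by a finite nonempty set of types. A blow-up of $T$ is a graph whose vertices
  can be given types $\tau(i)$ so that $a_{ij}=T(\tau(i),\tau(j))$ for all
  $i\ne j$. We denote by $\TT$ the set of templates all of whose blow-ups are
  in $\cP$.
\end{definition}
The set $\TT$ is closed under deleting and duplicating types. By Ramsey's
theorem it contains one of the templates $[0]$ and $[1]$.

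\begin{lemma}
  \label{lem-transfer}
  \begin{enumerate}
  \item Suppose that, along a sequence $n\to\infty$, there are $M\in\cP_n$ and
    $B\in\cG_n$ with $d_H(M,B)=o(n^2)$, and that $B$ contains an induced
    blow-up of a fixed template $T$ with $\Omega(n)$ vertices of each type.
    Then $T\in\TT$.
  \item Let $\cQ$ be defined by finitely many forbidden induced subgraphs. If
    $\cQ$ contains all blow-ups of the templates of $\TT$, then
    $\max_{G\in\cP_n}d_H(G,\cQ_n)=o(n^2)$.
  \end{enumerate}
\end{lemma}
\begin{pf}{Lemma~\ref{lem-transfer}}
  For part 1, fix $s$ and choose $s$ vertices of each type at random. With
  probability tending to one, $M$ and $B$ agree on these vertices. The blow-up
  with $s$ vertices of each type is thus in $\cP$, for every $s$.

  If part 2 fails, then arbitrarily large graphs of $\cP$ are at distance
  $\Omega(n^2)$ from $\cQ$. By the induced removal lemma \cite{alon00},
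  infinitely many of them contain $\Omega(n^m)$ induced copies of one forbidden
  graph $H$, with vertex set $[m]$. Partition their vertices at random into $m$
  parts. For some partition, $\Omega(n^m)$ copies have their $i$-th vertex in
  the $i$-th part for all $i$. An $m$-partite $m$-uniform hypergraph with
  $\Omega(n^m)$ edges contains a complete $m$-partite subhypergraph whose part
  sizes tend to infinity \cite{erdos64}. By Ramsey's theorem we may take each
  of these parts to be a clique or an independent set. One of the $2^m$
  patterns occurs infinitely often, and gives a template of $\TT$ that has $H$
  as a blow-up. Hence $H\in\cQ$, a contradiction.
\end{pf}

We now describe alignments of blow-ups. Let $T_1,\ldots,T_J$ be templates, with
$J=2$ or $3$, and let $w_k$ be a nonnegative weight on the types of $T_k$. We
assume that the $w_k$ have the same positive total mass. A \emph{coupling} is a
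nonnegative weight $\pi$ on tuples of types $\bu=(u_1,\ldots,u_J)$ with
marginals $w_k$. It is \emph{optimal} if it minimizes
\begin{equation}
  \Gamma(\pi)=\sum_{k<l}\sum_{\bu,\bv}\pi(\bu)\pi(\bv)
  \big|T_k(u_k,v_k)-T_l(u_l,v_l)\big| . \label{cost}
\end{equation}
For $J=2$ this is the Gromov--Wasserstein objective \cite{memoli11}.

A coupling defines new templates, whose types are the tuples in its support.
For $J=3$, the entry $(\bu,\bv)$ of the template $\maj(\pi)$ is the majority of
the three values $T_k(u_k,v_k)$. For $J=2$, the \emph{meet} and the \emph{join}
of $\pi$ are defined in the same way with the minimum and the maximum.

From here to the end of Lemma~\ref{lem-seven}, we assume that
\begin{equation}
  \liminf_{n\to\infty}\ \Delta^E(n)/n^2=0 . \label{star}
\end{equation}

\begin{lemma}
  \label{lem-closure}
  Assume (\ref{star}), and consider weighted templates from $\TT$.
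  \begin{enumerate}
  \item Any three have an optimal coupling $\pi$ with $\maj(\pi)\in\TT$.
  \item If $[0]\in\TT$, then any two have an optimal coupling whose meet is in
    $\TT$.
  \item Suppose that two have a unique optimal coupling $\pi$, and that its
    join is entrywise at most a template of $\TT$ with the same types. Then the
    join is in $\TT$.
  \end{enumerate}
\end{lemma}
\begin{pf}{Lemma~\ref{lem-closure}}
  Normalize the total mass to one. Let $\Gk\in\cP_n$ be a blow-up of $T_k$ with
  $nw_k(u)+O(1)$ vertices of type $u$. A labeling of the three graphs gives
  each vertex a triple of types. Every coupling is, up to $O(1/n)$, the
  distribution of these triples for some labeling. By (\ref{maj2}),
  \begin{equation*}
    \min_{M\in\cG_n}\sum_k d_E(M,\Gk)\le \tfrac14 n^2\min\Gamma+O(n).
  \end{equation*}
  By (\ref{star}), along a sequence $n\to\infty$ some $M\in\cP_n$ attains this
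  minimum up to $o(n^2)$. Align each $\Gk$ optimally with $M$, and let $B$ be
  the majority graph. Along a subsequence, the distribution of the triples
  converges to a coupling $\pi$. Lemma~\ref{lem-majority} gives
  \begin{equation*}
    \tfrac14n^2\,\Gamma(\pi)+d_H(M,B)\le\tfrac14n^2\min\Gamma+o(n^2).
  \end{equation*}
  Hence $\pi$ is optimal and $d_H(M,B)=o(n^2)$. Part 1 follows from
  Lemma~\ref{lem-transfer}.

  For part 2, take $T_3=[0]$. The terms of (\ref{cost}) that involve $T_3$ are
  then constant, and the majority is the meet.

  For part 3, let $T_3$ be the dominating template, with weight $\pi$. For
  $k=1,2$, the $(k,3)$ term of (\ref{cost}) is at least the same sum with
  $T_3-T_k$ in place of the absolute value. That sum does not depend on the
  coupling, and equality holds exactly when $T_k\le T_3$ on the support. The
  coupling that pairs each tuple in the support of $\pi$ with itself, as a type
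  of $T_3$, thus minimizes all three terms at once. Every optimal coupling must
  do the same. Its $(1,2)$ marginal is therefore $\pi$, and
  $T_3\ge\max(T_1,T_2)$ on its support. Its majority template is the join of
  $\pi$, possibly with duplicated types.
\end{pf}

To use this lemma we must identify optimal couplings. We do so for small
perturbations of a single weighted template $(T,w)$. Define
\begin{equation}
  \rho(u,v)=\sum_z w(z)\,|T(u,z)-T(v,z)|,\qquad
  L(\pi)=\sum_{k<l}\sum_{\bu}\pi(\bu)\,\rho(u_k,u_l).
\end{equation}
We call $w$ \emph{generic} if its positive values are pairwise distinct, and
$\rho(u,v)>0$ for all types $u\ne v$. Some types may have weight zero. A pair
of types $\{x,y\}$ is \emph{clear} if $\rho(x,u)+\rho(u,y)>\rho(x,y)$ for every
third type $u$. Equivalently, for each such $u$ there is $z$ with $w(z)>0$ and
$T(x,z)=T(y,z)\neq T(u,z)$.

Linearization is a standard device for Gromov--Wasserstein problems
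\cite{peyre16}. Here it gives an exact conclusion.
\begin{lemma}
  \label{lem-linear}
  Let $w$ be generic for $T$, and let $\nu_1,\ldots,\nu_J$ be nonnegative
  weights with the same total mass. Let $T_k=T$ and $w_k=w+\eps\nu_k$.
  \begin{enumerate}
  \item For all small $\eps>0$, every optimal coupling minimizes $L$ among the
    couplings of the $w_k$.
  \item If $w_k-w_l=a(\delta_x-\delta_y)$ with $a>0$, then the $(k,l)$ term of
    $L$ is at least $a\rho(x,y)$. If $\{x,y\}$ is clear, equality holds only
    when the $(k,l)$ marginal has mass $a$ at $(x,y)$ and is diagonal
    elsewhere.
  \end{enumerate}
\end{lemma}
\begin{pf}{Lemma~\ref{lem-linear}}
  The minimum of $\Gamma$ is $O(\eps)$. Any limit of optimal couplings, as
  $\eps\to0$, is thus a coupling of $J$ copies of $w$ with cost zero. Suppose
  that $(u,v)$ and $(u,v')$ are in the support of one of its pair marginals.
  Then $T(v,z')=T(u,z)=T(v',z')$ for every $(z,z')$ in that support, so
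  $\rho(v,v')=0$ and $v=v'$. By symmetry, the support is the graph of a
  permutation of the support of $w$. This permutation preserves $w$, so it is
  the identity. Optimal couplings therefore converge to the diagonal coupling,
  where the differential of $\Gamma$ is $2L$.

  If part 1 fails, there is a sequence $\eps\to0$ of optimal couplings
  $\pi_\eps$ that do not minimize $L$, and we may assume that they have the
  same support $S$. Fix one of them, and subtract it from a coupling with the
  same marginals and a smaller value of $L$. The difference $\zeta$ has zero
  marginals, is nonnegative outside $S$, and satisfies $L(\zeta)<0$. For each
  $\eps$ in the sequence, $\pi_\eps+s\zeta$ is a coupling for small $s>0$. The
  derivative of $\Gamma$ at $\pi_\eps$ in the direction $\zeta$ tends to
  $2L(\zeta)<0$, which contradicts optimality.

  In part 2, the off-diagonal part of the marginal is a flow of value $a$ from
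  $x$ to $y$. It decomposes into paths and cycles. Cycles have positive length,
  and paths have length at least $\rho(x,y)$. If the pair is clear, only the
  direct path has that length.
\end{pf}

\subsection{The properties that contain a non-threshold template
  \label{sec-growth}}
For $\alpha\in\{0,1\}$ and a $0/1$ matrix $X$ with row set $R$ and column set
$C$, define a template on the disjoint union of $R$ and $C$ by
\begin{equation}
  T_\alpha(X)=\begin{bmatrix}\alpha\bm{1}&X\\X^{\top}&0\end{bmatrix},
\end{equation}
where $\bm 1$ is the matrix of ones. Its blow-ups are bipartite graphs if
$\alpha=0$, and split graphs if $\alpha=1$. We write $\Tb=T_0([1])$ for the
template of the complete bipartite graphs. Throughout this subsection, $\eps$
is small enough for Lemma~\ref{lem-linear} to apply.

\begin{lemma}
  \label{lem-biclique}
  Assume (\ref{star}). If $\Tb\in\TT$, then $T_0(I_2)\in\TT$.
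\end{lemma}
\begin{pf}{Lemma~\ref{lem-biclique}}
  Call the two types $0$ and $1$. Take $w=\delta_0+2\delta_1$ and
  $\nu_k=k\delta_0+(4-k)\delta_1$ for $k=1,2,3$. Consider the coupling that has
  mass $\eps$ on each of $110$ and $100$, and is diagonal elsewhere. It attains
  the three bounds of Lemma~\ref{lem-linear}, part 2. Every optimal coupling
  must also attain them, and so has support $\{111,110,100,000\}$. In the
  majority template, two triples are adjacent when they differ in at least two
  places. This template is the path $100,111,000,110$, with zero diagonal. It
  belongs to $\TT$ by Lemma~\ref{lem-closure}.

  Rename its types $a,b,c,d$ in order, and give them weights $3,1,1,3$. Couple
  it with $\Tb$, whose two types now have weights $2$ (light) and $6$ (heavy).
  Call the sum of $\pi(\bu)\pi(\bv)$ over the edges $\{\bu,\bv\}$ of the meet
  its \emph{size}. Since $|x-y|=x+y-2\min(x,y)$, the optimal couplings are
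  those that maximize the size. Sending $b,c$ to the light type and $a,d$ to
  the heavy type gives size $6$. As $[0]\in\TT$, Lemma~\ref{lem-closure}
  provides a meet in $\TT$ of size at least $6$.

  Suppose that all its edges lie in one connected component. This component has
  two proper $2$-colorings, one from the path and one from $\Tb$, and they must
  define the same bipartition. After reversing the path if necessary, all its
  types over $a$ and $c$ are therefore light. They have total mass at most $2$,
  of which at most $1$ lies over $c$. The neighbors of a type over $a$ have
  mass at most $1$, and those of a type over $c$ have mass at most $4$. The
  size is then at most $5$, a contradiction.

  The meet thus has edges in two components. One edge from each gives
  $T_0(I_2)$.
\end{pf}

\begin{lemma}
  \label{lem-identity}
  Assume (\ref{star}). If $T_\alpha(I_2)\in\TT$, then $T_\alpha(I_m)\in\TT$ for
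  every $m$.
\end{lemma}
\begin{pf}{Lemma~\ref{lem-identity}}
  Suppose that $T=T_\alpha(I_m)\in\TT$, where $m\ge2$, with types $r_i\in R$
  and $c_i\in C$. The rows of $T$ are distinct, so any weight $w$ with distinct
  positive values on all types is generic.

  Every pair $\{x,y\}$ is clear. To see this we exhibit, for each third type
  $u$, a type $z$ with $T(x,z)=T(y,z)\ne T(u,z)$. If $u=r_i$, take $z=c_i$. If
  $u=c_i$, and either $\alpha=0$ or $x,y\in C$, take $z=r_i$. Otherwise
  $u=c_i$, $\alpha=1$, and we may assume $x\in R$. Take $z=r_j$ if $y=c_j$, and
  any $z=r_j$ with $j\neq i$ if $y\in R$.

  Let $\nu_1=\delta_{r_1}+2\delta_{c_1}$ and
  $\nu_2=\delta_{r_2}+2\delta_{c_2}$. An optimal coupling $\pi$ minimizes $L$.
  Since all pairs are clear, no type both sends and receives off-diagonal mass.
  Hence $\pi$ is the diagonal coupling of $w$ plus $\eps\gamma$, where $\gamma$
  couples $\nu_1$ and $\nu_2$, and
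  \begin{equation*}
    \Gamma(\pi)=2\eps L(\gamma)+\eps^2\Gamma(\gamma).
  \end{equation*}
  By the triangle inequality,
  \begin{equation*}
    L(\gamma)\ge\sum_z w(z)\Big|\sum_u(\nu_1-\nu_2)(u)\,T(u,z)\Big| .
  \end{equation*}
  Equality holds for $\gamma_0=\delta_{(r_1,r_2)}+2\delta_{(c_1,c_2)}$, because
  the rows of $r_1,r_2$ differ only on $C$, and those of $c_1,c_2$ only on $R$.
  Also $\Gamma(\gamma_0)=0$. Any other $\gamma$ has positive mass at both
  $(c_1,r_2)$ and $(c_1,c_2)$. It has $\Gamma(\gamma)>0$, since $T(c_1,c_1)=0$
  and $T(r_2,c_2)=1$.

  The optimal coupling is therefore unique, with $\gamma=\gamma_0$. Its meet is
  $T_\alpha(I_{m+1})$, with new row $(r_1,r_2)$ and new column $(c_1,c_2)$. As
  $[0]\in\TT$, the meet is in $\TT$ by Lemma~\ref{lem-closure}.
\end{pf}

\begin{lemma}
  \label{lem-matrices}
  Assume (\ref{star}). If $T_\alpha(I_2)\in\TT$, then $T_\alpha(X)\in\TT$ for
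  every $X$.
\end{lemma}
\begin{pf}{Lemma~\ref{lem-matrices}}
  Fix $s\ge2$, let $C=[2s]$, and identify the rows of $X$ with subsets of $C$.
  By Lemma~\ref{lem-identity}, we can start with the matrix whose rows are the
  singletons.

  Let $1\le j<s$. Suppose that $T=T_\alpha(X)\in\TT$, where the rows of $X$ are
  all the $j$-subsets and some of the $(j+1)$-subsets, and let $S$ be a missing
  $(j+1)$-subset. The columns of $X$ are distinct and nonconstant. A type thus
  belongs to $R$ exactly when its row in $T$ is constant on $R$, and the rows
  of $T$ are distinct. Take a generic weight that is positive on all types.

  Choose distinct $a,b\in S$, and let $x=S\setminus\{a\}$ and
  $y=S\setminus\{b\}$. A third type that agrees with $x$ and $y$ wherever they
  agree must belong to $R$, and must be $S$ or $S\setminus\{a,b\}$. Neither is
  present, so $\{x,y\}$ is clear. Take $\nu_1=\delta_x$ and $\nu_2=\delta_y$.
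  By Lemma~\ref{lem-linear} the optimal coupling is unique, and its support is
  the diagonal together with $(x,y)$.

  Its join is $T_\alpha(X')$, where $X'$ is $X$ with the row $S$ added. The
  join is at most $T_\alpha(\bm1)$, which is in $\TT$ because it is obtained
  from $T_\alpha(I_2)$ by deleting and duplicating types. By
  Lemma~\ref{lem-closure}, $T_\alpha(X')\in\TT$.

  We add all the $(j+1)$-subsets in this way, delete the $j$-subsets, and
  continue until the rows are all the $s$-subsets of $[2s]$. Their traces on
  $[s]$ are all the subsets of $[s]$. Deleting and duplicating types now gives
  every matrix with at most $s$ columns.
\end{pf}

The last step creates edges inside $C$, one at a time.
\begin{lemma}
  \label{lem-all}
  Assume (\ref{star}). If $T_\alpha(I_2)\in\TT$, then $\cP=\cG$.
\end{lemma}
\begin{pf}{Lemma~\ref{lem-all}}
  Fix $m\ge3$, and let
  \begin{equation*}
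    R=\{h,p_1,\ldots,p_m\},\qquad C=\{q_1,\ldots,q_m,x_1,\ldots,x_m\}.
  \end{equation*}
  For a graph $H$ on $[m]$, define a template $T^H$ as follows. It equals
  $\alpha$ on $R\times R$. It vanishes on $C\times C$, except that
  $T^H(x_i,x_j)=1$ when $ij\in E(H)$. The remaining entries are
  $T^H(h,x_i)=1$, $T^H(h,q_i)=0$, and
  \begin{equation*}
    T^H(p_j,x_i)=\begin{cases}1-\alpha&\text{if } i=j,\\
      \alpha&\text{if } i\ne j,\end{cases}
    \qquad T^H(p_j,q_i)=1-T^H(p_j,x_i).
  \end{equation*}
  The graph $H$ is a blow-up of $T^H$, so it suffices to show that
  $T^H\in\TT$. For edgeless $H$ this is Lemma~\ref{lem-matrices}. We assume
  that $T^H\in\TT$ and $ij\notin E(H)$, and prove that $T^{H+ij}\in\TT$.

  Let $w$ have distinct positive values on the types $p_l$ and $q_l$, and
  vanish on the others. Let $D(u)$ be the set of types of positive weight on
  which the rows of $u$ and $h$ differ. Then
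  \begin{equation*}
    D(h)=\emptyset,\qquad D(x_l)=\{p_l\},\qquad D(q_l)=\{p_s:s\neq l\},
  \end{equation*}
  while $D(p_l)$ is $\{q_s:s\ne l\}$ if $\alpha=0$, and $\{q_l\}$ if
  $\alpha=1$. These sets are distinct, so $w$ is generic. They also show that
  each pair $\{h,x_l\}$ is clear, and that
  \begin{equation}
    \rho(x_i,x_j)=\rho(x_i,h)+\rho(h,x_j). \label{through-h}
  \end{equation}
  Take
  \begin{equation*}
    \nu_3=\delta_h+\sum_l\delta_{x_l},\qquad
    \nu_1=\nu_3-\delta_{x_i}+\delta_h,\qquad
    \nu_2=\nu_3-\delta_{x_j}+\delta_h .
  \end{equation*}
  Let $\pi$ be the coupling that has mass $\eps$ on each of
  \begin{equation*}
    \tilde x_i=(h,x_i,x_i)\quad\text{and}\quad\tilde x_j=(x_j,h,x_j),
  \end{equation*}
  and is diagonal elsewhere. Its diagonal part is supported on all the types
  other than $x_i$ and $x_j$. It attains the three bounds of
  Lemma~\ref{lem-linear}, part 2; for the $(1,2)$ term this is
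  (\ref{through-h}).

  Every optimal coupling must attain these bounds. Since $\{h,x_i\}$ and
  $\{h,x_j\}$ are clear, its $(1,3)$ and $(2,3)$ marginals are those of $\pi$.
  In these two marginals the third coordinate determines the other one. Hence
  $\pi$ is the only optimal coupling, and $\maj(\pi)\in\TT$.

  In $\maj(\pi)$, the types $\tilde x_i$ and $\tilde x_j$ have zero diagonal
  entries, and the same entries as $x_i$ and $x_j$ against the diagonal types.
  Their mutual entry is
  \begin{equation*}
    \maj\big(T^H(h,x_j),\,T^H(x_i,h),\,T^H(x_i,x_j)\big)=\maj(1,1,0)=1 .
  \end{equation*}
  Thus $\maj(\pi)=T^{H+ij}$.
\end{pf}

\subsection{The inherited properties when $d=d_E$ and when $d=d_H$
  \label{sec-list}}
\begin{lemma}
  \label{lem-seven}
  If (\ref{star}) holds, then $\cP$ is essentially one of the classes in
  (\ref{seven}).
\end{lemma}
\begin{pf}{Lemma~\ref{lem-seven}}
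  Suppose that $\cP\ne\cG$. Let $\cQ\subseteq\cP$ be the class of all blow-ups
  of the templates of $\TT$. By Lemma~\ref{lem-transfer}, it suffices to show
  that $\cQ$ is one of the classes in (\ref{seven}).

  By Lemmata~\ref{lem-biclique} and~\ref{lem-all}, $\Tb\notin\TT$. In a
  template of $\TT$, two types with diagonal entry $0$ are therefore never
  adjacent. The class of complements of the graphs of $\cP$ also satisfies
  (\ref{star}), so two types with diagonal entry $1$ are always adjacent. Every
  template of $\TT$ is thus of the form $T_1(X)$, where $R$ or $C$ may be
  empty. By Lemma~\ref{lem-all}, $T_1(I_2)\notin\TT$, so the rows of $X$ are
  nested. Hence $\cQ\subseteq\Thr$, and Lemma~\ref{lem-transfer} shows that the
  graphs of $\cP$ are within $o(n^2)$ edits of $\Thr$.

  If $\TT$ contains neither $T_1([0])$ nor $T_1([1])$, then its templates are
  constant, and $\cQ$ is $\cE$, $\cK$ or $\cE\cup\cK$. If it contains only the
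  first, then $X=0$ in every template, and $\cQ=\cC$. If it contains only the
  second, then $\cQ=\overline{\cC}$. We now suppose that it contains both, and
  prove that $\cQ=\Thr$.

  Fix $m$, and call a template on $[m]$ a \emph{staircase} if it is
  nonincreasing in each index. We claim that the entrywise majority of three
  staircases of $\TT$ is in $\TT$. Blow them up on the same $m$ consecutive
  intervals of $[n]$, each of length $n/m+O(1)$. We obtain sorted graphs $\Gk$,
  whose majority graph $B$ is a blow-up of the majority staircase. By
  (\ref{star}), along a sequence $n\to\infty$ there is $M\in\cP_n$ with
  \begin{equation*}
    \sum_k d_E(M,\Gk)\le\sum_k d_H(B,\Gk)+o(n^2).
  \end{equation*}
  After relabeling, $M$ is within $o(n^2)$ edits of a sorted graph $M'$. By
  Lemma~\ref{lem-sorted}, $d_E(M',\Gk)=d_H(M',\Gk)$. Then (\ref{maj1}) gives
  $d_H(M',B)=o(n^2)$, and the claim follows from Lemma~\ref{lem-transfer}.

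  The two constant staircases are in $\TT$, so the staircases of $\TT$ are
  closed under entrywise minimum and maximum. They include the indicators of
  $\{\max(i,j)\le b\}$ and of $\{\min(i,j)\le a\}$, which come from $T_1([0])$
  and $T_1([1])$. A sorted graph on $[m]$ is the union, over its edges $ab$
  with $a<b$, of the sets of pairs
  $\{ij:\min(i,j)\le a,\ \max(i,j)\le b\}$. It is therefore a blow-up of a
  staircase of $\TT$, and $\cQ=\Thr$.
\end{pf}

\begin{pf}{Theorem~\ref{thm-main}}
  We first check that the listed properties are inherited. If $\cP$ is
  essentially $\cQ$, then replacing each sample graph by a nearest graph of
  $\cQ$ changes $\hF_q$ uniformly by $o(n^{2q})$. Since $\cQ\subseteq\cP$, it
  suffices to treat $\cQ$ itself.

  The classes $\cE$, $\cK$ and $\cG$ are inherited in all cases. A sample from
  $\cE\cup\cK$ has its most frequent graph as a median, for both distances. For
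  $d_E$, the class $\Thr$ is covered by Theorem~\ref{thm-threshold}. Next,
  $d_E(G,G')\ge|e(G)-e(G')|$, with equality when $G,G'\in\cC$. Given any $M$,
  choose $G\in\cC_n$ with $|e(G)-e(M)|\le n$. Then $d_E(G,G')\le d_E(M,G')+n$
  for all $G'\in\cC_n$. So $\cC$ is inherited for $d_E$, and so is
  $\overline{\cC}$ by complementation.

  We now show that $\Delta(n)=\Omega(n^2)$, for all large $n$, whenever $\cP$
  is not on the list for the median. If $\cP$ is not essentially a class in
  (\ref{seven}), this follows for both distances from Lemmata~\ref{lem-seven}
  and~\ref{lem-reduction}. Let $d=d_H$, and let $\cP$ be essentially $\cC$ or
  $\Thr$. Take the three cliques described in the introduction, with parts of
  size $n/3+O(1)$. Their majority graph has $\Omega(n^4)$ induced copies of
  $2K_2$, so it is at distance $\Omega(n^2)$ from $\Thr$, and hence from $\cP$.
  By (\ref{maj1}), $\Delta^H(n)=\Omega(n^2)$. The class $\overline{\cC}$
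  follows by complementation.

  By Lemma~\ref{lem-reduction}, these properties are inherited neither by the
  median nor by the mean. The same lemma gives part 4, because $\hF_1$ is
  $1$-Lipschitz and $\hF_2$ is $n^2$-Lipschitz.

  Finally, let $\cP$ be essentially $\cE\cup\cK$, and take the sample formed by
  the edgeless graph and the complete graph. The minimum of $\hF_2$ is
  $(\frac14+o(1))\binom n2^2$ over $\cG_n$, and $(\frac12+o(1))\binom n2^2$
  over $\cP_n$. So $\cP$ is not inherited by the mean.
\end{pf}

\subsection{The properties that contain the forests}
\begin{pf}{Theorem~\ref{thm-forest}}
  By Lemma~\ref{lem-reduction}, it suffices to show that $\Delta^E(n)>0$ for
  all large $n$. Choose $m\ge3$ with $\cP_m\ne\cG_m$, and let $s=m+6$. For a
  graph $H$ on $[m]$, attach $si$ leaves to each vertex $i$, and add isolated
  vertices to obtain a graph $H^+$ on $n$ vertices. This is possible for all
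  large $n$.

  Suppose that $\Delta^E(n)=0$. We prove by induction on $e(H)$ that
  $H^+\in\cP$, which contradicts the choice of $m$. If $e(H)\le2$, then $H^+$
  is a forest. Otherwise, take distinct edges $e_1,e_2,e_3$ of $H$, and let
  $\Gk=(H-e_k)^+\in\cP$. These graphs have a median $M\in\cP$, and comparison
  with $H^+$ gives $\sum_k d_E(M,\Gk)\le3$.

  An optimal alignment of $M$ with $\Gk$ thus changes each degree by at most
  $3$. The intervals $[si-3,\,si+m+2]$, $i\in[m]$, are disjoint and lie above
  $4$. So $M$ has exactly one vertex with degree in the $i$-th interval, and
  all three alignments match it with $i$. Let $H'$ be the graph on $[m]$
  induced by these vertices. The majority graph of the $H-e_k$ is $H$, so
  (\ref{maj1}) gives
  \begin{equation*}
    3\ge\sum_k d_E(M,\Gk)\ge\sum_k d_H(H',H-e_k)\ge3+d_H(H',H).
  \end{equation*}
  Hence $H'=H$, and the alignments make no other edit. The graph $M$ is
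  therefore isomorphic to $H^+$.
\end{pf}

\subsection{The density of a motif in the median graphs}
\begin{pf}{Theorem~\ref{thm-motif}}
  Let $e=e(H)$. A median for $d_E$ is a Hamming median of the aligned sample,
  so we only consider $d_H$. Each edge of a median belongs to at least half of
  the sample. Its adjacency matrix is thus entrywise at most $2/N$ times the
  sum of those of the $\Gk$. If $H$ is weakly norming, then
  \begin{equation*}
    t(H,M)\le\Big(\frac2N\sum_k t(H,\Gk)^{1/e}\Big)^{e}
    \le\frac{2^e}{N}\sum_k t(H,\Gk).
  \end{equation*}

  Conversely, assume (\ref{motif}). Take $s$ copies of a graph $G$, $s$ copies
  of $G'$, and one copy of $G\cup G'$. The median is $G\cup G'$, and letting
  $s\to\infty$ gives
  \begin{equation*}
    t(H,G\cup G')\le\tfrac{\kappa}{2}\big(t(H,G)+t(H,G')\big).
  \end{equation*}
  Let $U,W\ge0$ be symmetric, with $U+W\le1$. Draw independent points
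  $x_1,\ldots,x_n$. Independently for each pair $ij$, put it in $G$ alone with
  probability $U(x_i,x_j)$, in $G'$ alone with probability $W(x_i,x_j)$, and in
  neither otherwise. Taking expectations and letting $n\to\infty$, we get
  \begin{equation*}
    t(H,U+W)\le\tfrac{\kappa}{2}\big(t(H,U)+t(H,W)\big).
  \end{equation*}
  By homogeneity, this holds for all bounded symmetric $U,W\ge0$.

  Now give each edge $ij$ of $H$ its own function $W_{ij}\ge0$. Iterating the
  last inequality yields a constant $\kappa'$, depending only on $\kappa$ and
  $e$, such that
  \begin{equation*}
    \mathbb{E}\prod_{ij}W_{ij}(x_i,x_j)\le t\Big(H,\sum_{ij}W_{ij}\Big)
    \le\kappa'\sum_{ij}t(H,W_{ij}).
  \end{equation*}
  Divide each $W_{ij}$ by $t(H,W_{ij})^{1/e}+\eta$, and let $\eta\to0$. This
  gives
  \begin{equation}
    \mathbb{E}\prod_{ij}W_{ij}(x_i,x_j)\le e\kappa'\prod_{ij}t(H,W_{ij})^{1/e}.
    \label{holder}
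  \end{equation}
  Apply (\ref{holder}) to the $r$-th tensor powers of the $W_{ij}$, take $r$-th
  roots, and let $r\to\infty$. The constant $e\kappa'$ is then replaced by $1$.
  Finally, expand $t(H,U+W)$ into $2^e$ terms, and bound each of them by this
  inequality. We obtain
  \begin{equation*}
    t(H,U+W)\le\big(t(H,U)^{1/e}+t(H,W)^{1/e}\big)^e,
  \end{equation*}
  so $H$ is weakly norming.
\end{pf}

\end{document}
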